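\documentclass[twocolumn,conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}

\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{Noise and the Value of a Tip on the Stock Market}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Kelly's horse race a tip is worth its mutual information, so of two
tips the less noisy one is worth at least as much. We determine all
markets with this property among markets with finitely many assets and
outcomes and no short selling. For a log-optimal investor they are the
nested gambles, which are described by cographs. These are also the only
markets where the regret is a finite linear combination of information
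divergences. In every other market there is a prior distribution for which
a worthless tip is less noisy than a valuable one. We then classify the
markets for every constant relative risk aversion $R>0$, both for the less
noisy order and for the more capable order. The answer changes only at
$R=1$ and $R=2$, and one market with three assets singles out the logarithm
among these utilities.
\end{abstract}

\section{INTRODUCTION}

Kelly showed that a tip about a horse race raises the optimal growth rate
by the mutual information between the tip and the winner \cite{Kelly}. On a
general market the mutual information is only an upper bound \cite{BC}.
Harremo\"es expressed the difference in terms of regret. He proved that the
regret of a market is proportional to information divergence only if the
market is a horse race, up to dominated assets \cite{H16}, and later that
strictness of the regret already forces this conclusion \cite{H17}.

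An investor who has to choose between two tips needs less than a formula
for their values. It is enough to know which tip is better. If one tip can
be simulated from the other, the choice is the same in all decision
problems, and by Blackwell's theorem this is the only such case
\cite{Blackwell}. Information theory compares more pairs of tips. K\"orner
and Marton introduced the orders \emph{less noisy} and \emph{more capable},
which compare information divergences and mutual informations, respectively
\cite{KM}. We ask on which markets an investor can rely on these orders.

The earlier results closest to this question concern particular
information measures. The less noisy order is unchanged if information
divergence is replaced by $\chi^2$-divergence \cite{MP} or by any nonlinear
operator convex $f$-divergence \cite{MZ}. Horse races with power utility
lead to R\'enyi divergence and Arimoto information \cite{BLP,DS}, and the
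associated orders have been studied for symmetric channels with binary
input \cite{Hirche}. Cabrales, Gossner and Serrano obtain a ranking of tips
by entropy from a criterion that involves a whole class of investors and
markets \cite{CGS}. Here the investor is fixed and the market is the
unknown.

We answer the question for markets with finitely many assets and outcomes
and no short selling, and for investors with constant relative risk
aversion. For the log-optimal investor the less noisy order is reliable
exactly when the market is built by nesting races inside one another. The
same markets appear when the proportionality in \cite{H16} is relaxed to a
finite linear combination of information divergences
(Theorem~\ref{thm:log}). For every other risk aversion the class of markets
is strictly smaller. In all cases, and for both orders, it is described by
at most two forbidden induced subgraphs (Theorem~\ref{thm:main}).

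\section{COMPARISON OF TIPS}

Let $N$ be a finite set of \emph{outcomes}. For vectors in $\mathbb{R}_+^N$
we write $p\cdot w$ for the coordinatewise product, $p(A)=\sum_{i\in A}p_i$
and $|p|=p(N)$. Logarithms are natural. A \emph{tip} is a channel $\Phi$
from $N$ to a finite alphabet. For a prior distribution $P$ the output
distribution is $\Phi P$ and the mutual information is $I(P,\Phi)$.

Let $G:\mathbb{R}_+^N\to\mathbb{R}$ be positively homogeneous of degree one
and put
\[
G[\Phi,p]=\sum_z G\big(p\cdot\Phi(z|\cdot)\big).
\]
If $G(P)$ is the best expected payoff in a decision problem, then
$G[\Phi,P]$ is the best expected payoff when the action may depend on the
tip. The non-negative difference $G[\Phi,P]-G(P)$ is the \emph{value} of
the tip. A tip of value zero is \emph{worthless}.

\begin{defn}
The tip $\Phi$ is \emph{less noisy} than $\Psi$ if
$D(\Phi P\Vert\Phi Q)\geq D(\Psi P\Vert\Psi Q)$ for all $P,Q$. It is
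\emph{more capable} than $\Psi$ if $I(P,\Phi)\geq I(P,\Psi)$ for all $P$.
The function $G$ \emph{respects} one of these orders if
$G[\Phi,p]\geq G[\Psi,p]$ for all $p$ whenever $\Phi$ is above $\Psi$ in
that order.
\end{defn}

Mutual information is an average of divergences, so less noisy implies more
capable. Hence a function that respects the more capable order also
respects the less noisy order.

\begin{example}
The function $h(p)=\sum_i p_i\ln(p_i/|p|)$ satisfies
$h[\Phi,P]-h(P)=I(P,\Phi)$, so it respects both orders.
\end{example}

\begin{prop}\label{prop:closure}
The following holds for each of the two orders.
\begin{enumerate}
\item The functions that respect the order form a convex cone that contains
the linear functions. It is closed under pointwise limits, under convergent
integrals with respect to positive measures, and under the substitutions
$p\mapsto w\cdot p$ with $w\geq0$.
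\item Let $\emptyset\neq S\subseteq N$. If a function on $\mathbb{R}_+^N$
respects the order, so does its restriction to $\mathbb{R}_+^S$. If $G$ on
$\mathbb{R}_+^S$ respects the order, so does $p\mapsto G(p|_S)$.
\end{enumerate}
For the less noisy order we have in addition:
\begin{enumerate}
\item[3)] If $G$ respects the order and $B_1,\dots,B_m$ are disjoint sets
of outcomes, then $p\mapsto G(p(B_1),\dots,p(B_m))$ respects the order.
\end{enumerate}
\end{prop}
\begin{IEEEproof}
The first item follows directly from the definition of $G[\Phi,p]$. For the
second, both orders are preserved when two tips on $S$ are composed with a
map $N\to S$ that fixes $S$, and when two tips on $N$ are restricted to $S$.

For the third, fix $p$. Let $\Lambda$ be the channel that maps $j$ to the
normalized restriction of $p$ to $B_j$, or to any distribution if
$p(B_j)=0$. Then
\[
\sum_{i\in B_j}p_i\Phi(z|i)=p(B_j)\,(\Phi\Lambda)(z|j),
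\]
and $\Phi\Lambda$ is less noisy than $\Psi\Lambda$ whenever $\Phi$ is less
noisy than $\Psi$.
\end{IEEEproof}

We need two ways of producing comparable tips. The first moves the
posterior along a line. Given a distribution $P$ and $\theta\in[-1,1]^N$
with $\sum_i P_i\theta_i=0$, put $P_t=P\cdot(1+t\theta)$. A finitely
supported probability measure $\mu$ on $(-1,1)$ with mean zero defines the
tip $\Phi_\mu(t|i)=\mu(t)(1+t\theta_i)$, and
\begin{equation}\label{eq:line}
G[\Phi_\mu,P]=\int G(P_t)\dd\mu(t).
\end{equation}

\begin{lem}\label{lem:line}
Let $\mu$ and $\nu$ be two such measures and let $M\geq1$. Assume that
\[
\int\frac{t^2}{1+at}\dd\mu(t)\geq M\int\frac{t^2}{1+at}\dd\nu(t)
\]
for all $a\in[-1,1]$. Then
$D(\Phi_\mu Q\Vert\Phi_\mu Q')\geq M D(\Phi_\nu Q\Vert\Phi_\nu Q')$ for all
$Q,Q'$. In particular $\Phi_\mu$ is less noisy than $\Phi_\nu$.
\end{lem}
\begin{IEEEproof}
Let $a$ and $a'$ be the means of $\theta$ under $Q$ and $Q'$. Then
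$D(\Phi_\mu Q\Vert\Phi_\mu Q')$ is the Bregman divergence between $a$ and
$a'$ generated by $a\mapsto\int(1+at)\ln(1+at)\dd\mu(t)$. The second
derivative of this function is $\int t^2/(1+at)\dd\mu(t)$, so the claim
follows from Taylor's formula.
\end{IEEEproof}

The second construction gives an inequality of the form known for norms as
Hlawka's inequality.

\begin{lem}\label{lem:hlawka}
If $G$ respects the less noisy order and $p,q,r\geq0$ have disjoint
supports, then
\begin{multline*}
G(p+q)+G(p+r)+G(q+r)\\
\leq G(p)+G(q)+G(r)+G(p+q+r).
\end{multline*}
\end{lem}
\begin{IEEEproof}
Consider three inputs. Let $\Phi$ reveal the input with probability $1/2$
and erase it otherwise, so that $\Phi$ halves every divergence. Let $\Psi$
name one of the two wrong inputs, each with probability $1/2$. A channel
multiplies information divergence by at most the largest total variation
distance between two of its rows \cite{Cohen}. For $\Psi$ this is $1/2$, so
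$\Phi$ is less noisy than $\Psi$. Compose both tips with a map
$N\to\{1,2,3\}$ that sends the three supports to $1$, $2$ and $3$. The two
sides of the inequality are then $2G[\Psi,p+q+r]$ and $2G[\Phi,p+q+r]$.
\end{IEEEproof}

\section{MARKETS AND GRAPHS}

A \emph{market} with $k$ assets is given by a non-zero price relative
vector $\vec X_i\in\mathbb{R}_+^k$ for each $i\in N$. A portfolio is a
probability vector $\vec b$ on the assets, and its \emph{payoff vector} is
$(\langle\vec X_i,\vec b\rangle)_{i\in N}$. Let $C$ be the polytope of all
$x\in\mathbb{R}_+^N$ that lie coordinatewise below some payoff vector.
Dominated assets have no influence on $C$. The numbers
$o_i=\max_{x\in C}x_i>0$ are the \emph{odds}. If only the outcomes in $S$
can occur we get a \emph{submarket}. Its polytope $C_S$ is the projection
of $C$ on $\mathbb{R}^S$, which equals the face of $C$ where the other
coordinates vanish.

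An investor with constant relative risk aversion $R>0$ has the utility
$u(x)=x^{1-R}/(1-R)$, or $u(x)=\ln x$ if $R=1$. We put $\alpha=1/R$ and
\[
F(p)=\max_{x\in C}\sum_{i:\,p_i>0}p_iu(x_i).
\]
The market is said to respect an order if $F$ does. By
Proposition~\ref{prop:closure} this property is inherited by submarkets.
Dividing each $\vec X_i$ by $o_i$ adds a linear function to $F$ if $R=1$
and rescales its arguments otherwise. In the proofs we may therefore assume
that all odds are $1$.

For $R=1$ the investor maximizes the growth rate
$W(\vec b,P)=\sum_iP_i\ln\langle\vec X_i,\vec b\rangle$. If $\vec b_P$ is
optimal for $P$, the \emph{regret} is
\[
D_F(P,Q)=W(\vec b_P,P)-W(\vec b_Q,P).
\]
We use it only for strictly positive $Q$. The optimal payoff vector for $Q$
is then unique and strictly positive. If $F$ is differentiable at $Q$, the
regret is the Bregman divergence generated by $F$.

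\begin{defn}
Let $\Gamma$ be a graph on $N$. A set $J$ of pairwise non-adjacent vertices
is \emph{independent}, and the \emph{ticket} on $J$ is the vector
$o\cdot1_J$. A market is a \emph{graph market} with graph $\Gamma$ if $C$
is the convex hull of the tickets on the independent sets, including the
empty set. It is a \emph{nested gamble} if $\Gamma$ is a \emph{cograph},
i.e.\ if $\Gamma$ can be built from single vertices by disjoint unions and
joins.
\end{defn}

The join of two graphs is their disjoint union with all edges between them
added. Let $\mathsf P_m$ denote the path with $m$ vertices. A graph is a
cograph if and only if it has no induced $\mathsf P_4$ \cite{CLS}.
Submarkets of a graph market correspond to induced subgraphs.

\begin{example}
A complete graph gives Kelly's horse race, and a graph without edges gives
a market where one asset dominates all others. An edge $12$ together with
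an isolated vertex $3$ with $o_3=1$ describes bets on two teams where the
stake is returned after a draw. Joining a fourth vertex to these three
gives the \emph{paw}, a triangle with a pendant edge. Its market has three
assets, the tickets on $\{1,3\}$, $\{2,3\}$ and $\{4\}$.
\end{example}

Let the odds be $1$ and consider graphs on disjoint sets $A$ and $B$, with
functions $F_A$ and $F_B$. Their disjoint union has $C=C_A\times C_B$, so
$F=F_A+F_B$. For their join $C$ consists of the vectors $(tx,(1-t)x')$ with
$x\in C_A$, $x'\in C_B$ and $t\in[0,1]$. Optimizing over $t$ gives
\begin{align}
F&=F_A+F_B+h\big(p(A),p(B)\big), && R=1,\label{eq:join1}\\
U&=\big(U_A^\alpha+U_B^\alpha\big)^{R}, && R\neq1,\label{eq:joinR}
\end{align}
where $U=(1-R)F$. In particular a horse race has $F=h$ for $R=1$ and
$U(p)=\Vert p\Vert_\alpha=(\sum_ip_i^\alpha)^{R}$ for $R\neq1$. For $R=1$
the function $-F$ is the entropy of the convex corner $C$ in the sense of
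\cite{CKLMS}, and the rules for unions and joins are standard properties of
K\"orner's graph entropy \cite{Simonyi}.

\section{NESTED GAMBLING}

Less noisy tips will turn out to be unreliable as soon as an investor can
ignore a small change of belief but reacts to the opposite change. This
situation can be recognized from the polytope alone.

\begin{defn}
A \emph{threshold} of $C_S$ is a pair of strictly positive vectors
$x,y\in\mathbb{R}^S$ such that $x$ lies on the relative boundary of the
face of $C_S$ on which $\langle y,\cdot\rangle$ is maximal.
\end{defn}

\begin{lem}\label{lem:cograph}
If no $C_S$ has a threshold, the market is a nested gamble.
\end{lem}
\begin{IEEEproof}
Rescaling of coordinates preserves the existence of thresholds, so let the
odds be $1$. Let $x\neq0$ be a vertex of $C$ with support $S$. Let $Y$ be
the set of strictly positive $y\in\mathbb{R}^S$ for which $x$ maximizes
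$\langle y,\cdot\rangle$ on $C_S$. It is closed in the open orthant. The
vertex $x$ is the unique maximizer of some linear function, and the
coefficients of this function are positive because every coordinate of $x$
can be lowered within $C_S$. Thus $Y\neq\emptyset$. For $y\in Y$ the
maximizing face is $\{x\}$, since otherwise $(x,y)$ would be a threshold.
As $C_S$ is a polytope, $Y$ is also open, so it is the whole open orthant.
Letting $y$ tend to a basis vector gives $x_i=1$ for each $i\in S$.

Hence $C$ is the convex hull of the indicator vectors of the family
$\mathcal J=\{J:1_J\in C\}$. This family contains the singletons and is
closed under taking subsets. Let $S$ be a minimal set outside $\mathcal J$.
On $C_S$ the sum of the coordinates is maximal on the simplex with vertices
$1_{S\setminus\{i\}}$, $i\in S$. The midpoint of an edge of this simplex is
strictly positive, and it lies on the relative boundary if $S$ has at least
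three elements. So all minimal sets outside $\mathcal J$ are pairs. They
are the edges of a graph whose family of independent sets is $\mathcal J$.

Suppose that $S=\{1,2,3,4\}$ induces the path with edges $12,23,34$. On
$C_S$ the sum of the coordinates is maximal on the triangle with vertices
$1_{\{1,3\}}$, $1_{\{1,4\}}$ and $1_{\{2,4\}}$. The midpoint of the first
and the last vertex is strictly positive, which gives a threshold.
Therefore the graph is a cograph.
\end{IEEEproof}

\begin{lem}\label{lem:threshold}
Let $R>0$ and let $(x,y)$ be a threshold of $C_S$. Then there are a
distribution $P$ with support $S$ and a vector $\theta\in[-1/2,1/2]^N$ with
$\sum_iP_i\theta_i=0$ such that $x$ is optimal for $P_t$ for all
$t\in[0,1]$ and for no $t\in[-1,0)$.
\end{lem}
\begin{IEEEproof}
Let $E$ be the face on which $\langle y,\cdot\rangle$ is maximal. Scale $y$
so that $P_i=y_i/u'(x_i)$ is a distribution on $S$. Since $x$ is on the
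relative boundary of $E$, there is a vector $v$ such that
$\langle v,\cdot\rangle$ is non-constant on $E$ and attains its maximum
over $E$ at $x$. Put $\theta_i=v_i/y_i$ on $S$ and $\theta_i=0$ elsewhere.
By adding a multiple of $y$ to $v$ we obtain $\sum_iP_i\theta_i=0$.

By concavity, $x$ is optimal for $P_t$ if and only if it maximizes the
linear function with coefficients $P_t(i)u'(x_i)=y_i+tv_i$ on $C_S$. For
$t<0$ this fails already on $E$. For small $t\geq0$ it holds, because
$\langle y,x-x'\rangle>0$ for each of the finitely many vertices $x'$
outside $E$. It remains to multiply $v$ by a small positive number.
\end{IEEEproof}

\begin{prop}\label{prop:worthless}
Assume that the market is not a nested gamble, and let $R>0$ and $M\geq1$.
Then there are binary tips $\Phi$ and $\Psi$ with
\[
D(\Phi Q\Vert\Phi Q')\geq M\,D(\Psi Q\Vert\Psi Q')\quad\text{for all }Q,Q'
\]
and a prior for which $\Phi$ is worthless and $\Psi$ has positive value.
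\end{prop}
\begin{IEEEproof}
By Lemma~\ref{lem:cograph} there is a threshold. Take $x$ and $P_t$ from
Lemma~\ref{lem:threshold} and use the prior $P_{1/4}$. We have
$P_{1/4+t}=P_{1/4}\cdot(1+t\theta')$, where
$\theta'_i=\theta_i/(1+\theta_i/4)$ lies in $[-1,1]$ and has mean zero
under $P_{1/4}$. Construct tips $\Phi_\mu$ and $\Phi_\nu$ from $\theta'$,
where $\mu$ is uniform on $\{-1/4,1/4\}$ and $\nu$ is the measure with mean
zero on $\{-1/2,\varepsilon\}$, $\varepsilon=1/(16M)$. The second moment of
$\nu$ is $\varepsilon/2$, so for $|a|\leq1$
\[
\int\frac{t^2\dd\mu}{1+at}=\frac{1}{16-a^2}\geq\frac1{16},\qquad
\int\frac{t^2\dd\nu}{1+at}\leq\varepsilon.
\]
Lemma~\ref{lem:line} gives the inequality between the divergences. The
vector $x$ is optimal for the prior and for both posteriors $P_0$ and
$P_{1/2}$ of $\Phi_\mu$, so $\Phi_\mu$ is worthless. It is not optimal for
the posterior $P_{-1/4}$ of $\Phi_\nu$, so $\Phi_\nu$ has positive value.
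\end{IEEEproof}

\begin{thm}\label{thm:log}
For a log-optimal investor on a market with finitely many assets and
outcomes the following conditions are equivalent.
\begin{enumerate}
\item The market is a nested gamble.
\item The market respects the less noisy order.
\item For every prior, if a worthless tip is less noisy than $\Psi$, then
$\Psi$ is worthless.
\item There are channels $\Phi_1,\dots,\Phi_m$ with finite output alphabets
and real numbers $c_1,\dots,c_m$ such that
\[
D_F(P,Q)=\sum_{j=1}^m c_j\,D(\Phi_jP\Vert\Phi_jQ)
\]
for all $P$ and all strictly positive $Q$.
\end{enumerate}
If they hold, one can take deterministic channels and $c_j=\pm1$.
\end{thm}
\begin{IEEEproof}
Assume Condition 1. By (\ref{eq:join1}),
\begin{equation}\label{eq:nested}
F(p)=\sum_ip_i\ln o_i+\sum_{(A,B)}h\big(p(A),p(B)\big),
\end{equation}
where the last sum runs over the joins used to build the graph. Condition 2
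follows from Proposition~\ref{prop:closure}. Let $\Phi$ report whether the
outcome lies in $A$, in $B$ or in neither, and let $\Phi'$ report whether
it lies in $A\cup B$. Then $h(p(A),p(B))=h(\Phi p)-h(\Phi'p)$, and this
term generates the Bregman divergence
$D(\Phi P\Vert\Phi Q)-D(\Phi'P\Vert\Phi'Q)$. This proves Condition 4 and
the last statement.

Condition 2 implies Condition 3 because values are non-negative, and
Condition 3 implies Condition 1 by Proposition~\ref{prop:worthless}.

Finally assume Condition 4 and fix $Q$. Then $F(P)$ differs from
$\sum_jc_jh(\Phi_jP)$ by an affine function. On a line segment of
distributions with a common support each coordinate of $\Phi_jP$ is either
positive or identically zero, so $F$ is real analytic there. A threshold
would give such a segment on which
$F(P_t)-\sum_{i\in S}P_t(i)\ln x_i$ vanishes for $t\geq0$ and is positive
for $t<0$. This is impossible, so Lemma~\ref{lem:cograph} gives
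Condition 1.
\end{IEEEproof}

\begin{cor}
Assume that all price relatives are positive and that no asset dominates
all the others. Then for every $R>0$ there is a prior for which a worthless
tip is less noisy than a tip of positive value.
\end{cor}
\begin{IEEEproof}
Suppose that the market is a graph market. If $ij$ is an edge then
$x_i/o_i+x_j/o_j\leq1$ on $C$, so an asset that pays $o_i$ at $i$ pays
nothing at $j$. Hence there are no edges. But then $o\in C$, and some asset
has the payoff vector $o$ and dominates all the others. So the market is
not a graph market and Proposition~\ref{prop:worthless} applies.
\end{IEEEproof}

\begin{example}
Add the safe asset to a horse race with odds $o_i>1$ and
$\sum_io_i^{-1}>1$. The vector $(1,\dots,1)$ is the unique maximizer of
$\sum_ix_i/o_i$, so it is a vertex of $C$ that is not a ticket. Thus the
option of keeping cash in a subfair race already makes the less noisy order
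unreliable.
\end{example}

\section{RISK AVERSION}

By Proposition~\ref{prop:worthless} only nested gambles can respect one of
the orders, whatever the risk aversion. We now decide which of them do. The
first lemma uses the classical device of linearizing
$\Vert\cdot\Vert_\alpha$ by stable random variables.

\begin{lem}\label{lem:race}
A horse race respects the more capable order if $1\leq R\leq2$. A race with
two horses does so for all $R\geq1$.
\end{lem}
\begin{IEEEproof}
For $R=1$ we have $F=h$. For $R>1$ the function $F$ is a positive multiple
of $-\Vert p\Vert_\alpha$. By Proposition~\ref{prop:closure} it suffices to
write $|p|-\Vert p\Vert_\alpha$ as a positive mixture of functions
$h(w\cdot p)$.

Let $1<R<2$. Put $\psi(s)=e^{-s}-1+s$ and
$g(w)=\psi(|w|)-\sum_i\psi(w_i)$. Then $g\geq0$ because $\psi$ is convex
with $\psi(0)=0$. Integration by parts and Frullani's integral give
\begin{align*}
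\int_0^\infty\frac{g(sw)}{s^2}\dd s
&=\sum_{i:\,w_i>0}w_i\int_0^\infty\frac{e^{-sw_i}-e^{-s|w|}}{s}\dd s\\
&=-h(w).
\end{align*}
Let $Z=(Z_i)$ be independent positive random variables with
$E[e^{-sZ_i}]=e^{-s^\alpha}$ \cite[Sec.~XIII.6]{Feller}. The linear terms
in $g$ cancel, so $E[g(sZ\cdot p)]=g(s^\alpha p^\alpha)$, where the power
is taken coordinatewise. By Tonelli's theorem and a change of variable in
each term,
\[
E[h(Z\cdot p)]=\big(|p|-\Vert p\Vert_\alpha\big)
\int_0^\infty\frac{\psi(s^\alpha)}{s^2}\dd s.
\]
The last integral is positive, and it is finite since $1/2<\alpha<1$. The
case $R=2$ follows by taking a limit.

Let $R>2$ and consider two horses. Put $f(w)=(1+w^\alpha)^R-1-w$ and
\[
\kappa(w)=-w^2f''(w)=(1-\alpha)\,w^\alpha(1+w^\alpha)^{R-2}.
\]
If $\arg w=\vartheta\in(0,\pi)$, then $\arg\kappa(w)$ lies between
$\alpha\vartheta$ and $(1-\alpha)\vartheta$. A function that is holomorphic
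on $\mathbb{C}\setminus(-\infty,0]$, is positive on $(0,\infty)$ and maps
the upper half-plane into itself has the form
$c_0+c_1w+\int w/(w+s)\dd\rho(s)$, where $c_0,c_1\geq0$ and $\rho$ is a
positive measure on $(0,\infty)$ \cite[Ch.~6]{SSV}. For $\kappa$ we have
$c_0=c_1=0$, since $\kappa(0+)=0$ and $\kappa(w)/w\to0$ at infinity.

The function $f_s(w)=-h(s,w)$ satisfies $-w^2f_s''(w)=sw/(w+s)$, so
$f''=\int f_s''\,s^{-1}\dd\rho(s)$. The functions $f$ and $f_s$ are
concave, they vanish at $0$, and their derivatives tend to $0$ at infinity.
Two applications of Tonelli's theorem give $f=\int f_s\,s^{-1}\dd\rho(s)$.
By homogeneity,
\[
|p|-\Vert p\Vert_\alpha=\int h(sp_1,p_2)\,s^{-1}\dd\rho(s),
\]
where both sides vanish if $p_1=0$.
\end{IEEEproof}

\begin{lem}\label{lem:edge}
For $0<R<1$ the market of a single edge does not respect the less noisy
order.
\end{lem}
\begin{IEEEproof}
Suppose that it does. Take $P=(1/2,1/2)$ and $\theta=(1,-1)$, so that
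$F(P_t)$ is a positive multiple of $f(t)=\Vert(1+t,1-t)\Vert_\alpha$. Let
$\mathcal M$ be the cone of functions on $(-1,1)$ of the form
\[
g(t)=c_0+c_1t+\int_{[-1,1]}\frac{t^2}{1+at}\dd\rho(a),
\]
where $c_0,c_1$ are real and $\rho$ is a finite positive measure. These are
the operator convex functions, cf.\ \cite{MZ}, but we only use the formula.
The mass of $\rho$ is at most $2(g(1/2)+g(-1/2)-2g(0))$, so the values of
$g$ at $0$ and $\pm1/2$ bound $c_0$, $c_1$ and $\rho$. Let
$T\subset(-1,1)$ be a finite set containing these three points. By weak
compactness $\mathcal M|_T$ is a closed convex cone.

If $f|_T\notin\mathcal M|_T$, separation gives a signed measure $\sigma$ on
$T$ with $\int f\dd\sigma<0$ and $\int g\dd\sigma\geq0$ for all
$g\in\mathcal M$. In particular $\sigma$ annihilates the affine functions.
Choose a probability measure $\nu$ with support $T$ and mean zero. For
small $\varepsilon>0$, $\mu=\nu+\varepsilon\sigma$ is another such measure.
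By Lemma~\ref{lem:line} the tip $\Phi_\mu$ is less noisy than $\Phi_\nu$,
and by (\ref{eq:line}) its value is smaller. This contradiction shows that
$f|_T\in\mathcal M|_T$. Letting $T$ increase to a dense set and using
compactness again, we get $f\in\mathcal M$.

Therefore $f$ extends holomorphically to the complement of the real rays
$|t|\geq1$. With $w=(1+t)/(1-t)$ it follows that
$\varphi(w)=(1+w^\alpha)^R=f(t)/(1-t)$ extends holomorphically to
$\mathbb{C}\setminus(-\infty,0]$. By the identity theorem
$\varphi'/\varphi=w^{\alpha-1}/(1+w^\alpha)$ on this domain. The point
$e^{\mathrm{i}\pi R}$ belongs to the domain, and there the right-hand side
has residue $R$. The residues of a logarithmic derivative are integers, so
we have a contradiction.
\end{IEEEproof}

\begin{lem}\label{lem:paw}
The market of the paw does not respect the less noisy order for $R>1$. The
market of the triangle does not respect it for $R>2$.
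\end{lem}
\begin{IEEEproof}
Let $R>1$ and suppose that the order is respected. Since $U$ is a negative
multiple of $F$, Lemma~\ref{lem:hlawka} gives
\begin{multline}\label{eq:reverse}
U(p+q+r)-U(p+r)-U(q+r)+U(r)\\
\leq U(p+q)-U(p)-U(q).
\end{multline}
Let $p=e_1$ and $q=e_2$ be the basis vectors of the adjacent vertices $1$
and $2$. The right-hand side is then $2^R-2>0$.

For the triangle take $r=e_3$. Then (\ref{eq:reverse}) reads
$3^R-3\cdot2^R+3\leq0$. The expression on the left is the third difference
of $t^R$ at the points $0,1,2,3$, and this is positive for $R>2$.

For the paw, (\ref{eq:joinR}) gives
\[
U(w)=\Big(w_4^\alpha+\big(w_3+(w_1^\alpha+w_2^\alpha)^R\big)^\alpha\Big)^R.
\]
Take $r=\tau(e_3+e_4)$. For fixed $v$ and $\tau\to\infty$ we have
\[
\big(\tau^\alpha+(\tau+v)^\alpha\big)^R=2^R\tau+2^{R-1}v+o(1).
\]
The four terms on the left of (\ref{eq:reverse}) correspond to
$v=2^R,1,1,0$. Hence the left-hand side tends to $2^{R-1}(2^R-2)$, which
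exceeds $2^R-2$.
\end{IEEEproof}

The next pair of tips is modelled on the standard example that separates
the two orders \cite{KM}.

\begin{lem}\label{lem:path}
The market of $\mathsf P_3$ does not respect the more capable order for any
$R>0$.
\end{lem}
\begin{IEEEproof}
Let the edges be $12$ and $23$. The market is a race between $\{1,3\}$ and
$\{2\}$, and the unique optimal stake on $\{2\}$ is
$p_2^\alpha/(p_2^\alpha+(1-p_2)^\alpha)$ when $P=(p_1,p_2,p_3)$. Define
binary tips by $\Phi(1|\cdot)=(1,1/2,0)$ and
$\Psi(1|\cdot)=(3/4,1/2,1/2)$. Pinsker's inequality and the bound
$D\leq\chi^2$ give, for every $P$,
\begin{align*}
I(P,\Phi)&\geq2\operatorname{Var}_P\Phi(1|\cdot)\geq p_1(1-p_1)/2,\\
I(P,\Psi)&\leq\tfrac{16}{3}\operatorname{Var}_P\Psi(1|\cdot)=p_1(1-p_1)/3.
\end{align*}
So $\Phi$ is more capable than $\Psi$. Under the uniform prior $\Phi$
leaves the probability of outcome $2$ unchanged and is worthless. The tip
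$\Psi$ changes this probability and has positive value.
\end{IEEEproof}

\begin{thm}\label{thm:main}
Consider a market with finitely many assets and outcomes and an investor
with constant relative risk aversion $R>0$. The market respects the less
noisy order, respectively the more capable order, if and only if it is a
graph market whose graph has none of the following induced subgraphs.
\begin{center}
\upshape
\begin{tabular}{c|c|c}
risk aversion & less noisy & more capable\\
\hline
$0<R<1$ & edge & edge\\
$R=1$ & $\mathsf P_4$ & $\mathsf P_3$\\
$1<R\leq2$ & $\mathsf P_4$, paw & $\mathsf P_3$\\
$R>2$ & $\mathsf P_4$, triangle & $\mathsf P_3$, triangle
\end{tabular}
\end{center}
\end{thm}
\begin{IEEEproof}
A market that respects either order respects the less noisy order. By
Proposition~\ref{prop:worthless} it is a graph market without an induced
$\mathsf P_4$. Its submarkets respect the same order as the market, so
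Lemmas~\ref{lem:edge}, \ref{lem:paw} and~\ref{lem:path} exclude the other
graphs in the table.

We turn to the converse. If there are no edges then $F$ is linear, which
settles the first row.

A graph without an induced $\mathsf P_3$ is a disjoint union of complete
graphs, and these have at most two vertices if there is no triangle. Then
$F$ is a sum of the functions of horse races on disjoint sets of outcomes.
Lemma~\ref{lem:race} and Proposition~\ref{prop:closure} give the rest of
the last column.

For the less noisy order the case $R=1$ is Theorem~\ref{thm:log}. Let
$R>1$. In both remaining cases the graph is a cograph without an induced
paw. Consider a connected component with at least two vertices. It is a
join, so its complement has connected components $B_1,\dots,B_m$ with
$m\geq2$, and vertices in different sets $B_j$ are adjacent. Suppose that
$B_j$ contains an edge. The cograph induced on $B_j$ is not a join, so it
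is disconnected. The edge, a vertex from another component of this cograph,
and a vertex from another set $B_l$ then induce a paw. Hence every $B_j$ is
independent, and by (\ref{eq:joinR}) the component contributes
\[
\frac{1}{1-R}\big\Vert\big(p(B_1),\dots,p(B_m)\big)\big\Vert_\alpha
\]
to $F$. If there is no triangle then $m=2$. By Lemma~\ref{lem:race} and the
third item of Proposition~\ref{prop:closure} each contribution respects the
less noisy order. Isolated vertices contribute linear terms.
\end{IEEEproof}

\begin{cor}
Among investors with constant relative risk aversion $R>0$, the log-optimal
investor is the only one for whom the market with the three tickets
$\{1,3\}$, $\{2,3\}$ and $\{4\}$ respects the less noisy order.
\end{cor}
\begin{IEEEproof}
The paw is a cograph that contains an edge and a triangle.
\end{IEEEproof}

\section{CONCLUSION}

For a log-optimal investor on a finite market, each way of comparing tips
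has its own class of markets. Comparison by simulation is valid on all of
them. Comparison by information divergence is valid exactly on nested
gambles, where by (\ref{eq:nested}) the value of a tip is a weighted sum of
conditional mutual informations. Comparison by mutual information under all
priors is valid exactly when chance selects one of several disjoint horse
races and the whole capital is at stake in that race. Proportionality
between regret and information divergence leaves only a single race
\cite{H16}.

The restriction to nested gambles comes from the geometry of the payoffs
and does not depend on the risk aversion. The utility decides how much
nesting is allowed. With logarithmic utility the value of a tip about an
inner race is independent of the fraction of the capital that reaches this
race, and races can be nested to any depth. With every other constant
relative risk aversion the less noisy order fails already on the paw, where
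one race with a draw is placed inside another race.

\end{document}
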